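\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Determinant Proof of the\\ FRI-TEM Recovery Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An integrate-and-fire time encoding machine (IF-TEM) represents a signal by firing times instead of clocked amplitude samples. Naaman, Mulleti, and Eldar showed that a periodic stream of $L$ pulses of known shape, filtered to its harmonics $|k|\leq K$ with $K\geq L$, can be recovered from $2K+2$ consecutive noiseless firings in one period. The delays must be distinct, the amplitudes nonzero, and the pulse spectrum nonzero at these harmonics. The central step is to show that a matrix built from the firing times is left-invertible. In this paper, we prove this step by a direct calculation: a maximal minor of the matrix is a nonzero constant times the integral of a product of positive sines. The proof needs no analysis of null vectors, no case distinction, and no counting of zeros or extrema. It yields the full recovery theorem, under a slightly weaker condition on the firing rate, with Vandermonde's determinant formula as the only quoted result.
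\end{abstract}

\section{Introduction}

Time encoding replaces the clock of a conventional sampler by events that the signal itself triggers \cite{lazar}. An integrate-and-fire time encoding machine (IF-TEM) accumulates a biased copy of its input and fires whenever the accumulated value reaches a threshold. Its output therefore reveals the integrals of the input over adjacent intervals. Since the signal determines these intervals, a recovery guarantee has to allow for irregular endpoints.

Finite-rate-of-innovation (FRI) signals are natural inputs for such a device. A periodic stream of $L$ known pulses has $2L$ unknown parameters, which can be computed from $2L$ consecutive Fourier series coefficients (FSCs) \cite{vetterli}. A sampling kernel can discard all FSCs except those with $|k|\leq K$ \cite{tur}. The remaining question is whether the firing times determine the retained FSCs.

Alexandru and Dragotti \cite{alexandru} recover time-encoded pulses one at a time, under a separation condition. Rudresh et al.\ \cite{rudresh} avoid this condition by relating the firing times to the FSCs through a matrix $\mathbf{A}$, whose rank they test numerically. Naaman, Mulleti, and Eldar \cite{naaman} show that $\mathbf{A}$ is left-invertible for any $2K+2$ or more instants in one period, and deduce perfect recovery. Their proof factors $\mathbf{A}$, converts a null vector into intersections of a trigonometric polynomial with a line, and bounds the number of intersections separately for zero and nonzero slope.

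Kamath et al.\ \cite[Lemma 4]{kamath} state the same rank result in concurrent work. We were unable to examine the appendix containing their proof, so our comparisons do not cover it. Later, Naaman et al.\ \cite{hardware} gave a simpler proof for kernels that remove the zero frequency. There, partial sums of the measurements satisfy a Vandermonde system. This does not cover $\mathbf{A}$, because the zero frequency contributes a column that is linear in time.

Our contribution is a short proof of the main results of \cite{naaman}, namely its Theorems 1 and 2.\footnote{All references to the text of \cite{naaman} are to the arXiv version of June 2021.} The zero-frequency column looks different from the others only after the integrals defining $\mathbf{A}$ have been evaluated. We therefore take the determinant first and integrate afterwards. Up to a constant factor, the integrand is a product of positive sines, and invertibility follows.

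The tools are classical. The sine form of Vandermonde's determinant is standard in trigonometric interpolation. Integrating a determinant row by row is the simplest case of Andr\'eief's identity, known in total positivity as the composition formula \cite{karlin}. For algebraic polynomials, recovery from interval integrals and the associated determinants are studied by Bruni Bruno and Erb \cite{segments,fekete}. We claim only the application of these tools to the FRI-TEM theorem. The sampling scheme and the reconstruction method are those of \cite{rudresh,naaman}.

Section~\ref{sec:prelim} describes the encoder and the signal model. Section~\ref{sec:main} establishes the recovery guarantees, and Section~\ref{sec:zero} derives their counterparts for kernels without the zero frequency. Section~\ref{sec:concl} concludes. The appendices contain the determinant calculation and a comparison with earlier arguments.

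\section{Problem Formulation and Preliminaries}
\label{sec:prelim}

\subsection{Time Encoding Machine}

An IF-TEM has three positive parameters: a bias $b$, an integrator constant $\kappa$, and a threshold $\delta$. For a real input with $|y(t)|\leq c<b$, its firing times $\{t_n\}_{n\in\mathbb{Z}}$ satisfy
\begin{equation}
\frac{1}{\kappa}\int_{t_n}^{t_{n+1}}\big(y(s)+b\big)\,ds=\delta .
\label{eq:tem}
\end{equation}
Hence the firing times provide the measurements
\begin{equation}
y_n\triangleq\int_{t_n}^{t_{n+1}}y(s)\,ds=\kappa\delta-b\,(t_{n+1}-t_n).
\label{eq:yn}
\end{equation}
As the integrand in \eqref{eq:tem} lies between $b-c$ and $b+c$,
\begin{equation}
\frac{\kappa\delta}{b+c}\leq t_{n+1}-t_n\leq\frac{\kappa\delta}{b-c}.
\label{eq:gap}
\end{equation}

\subsection{Problem Formulation}

The signal to be sampled is
\begin{equation}
x(t)=\sum_{p\in\mathbb{Z}}\sum_{\ell=1}^{L}a_\ell\,h(t-\tau_\ell-pT).
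\label{eq:fri}
\end{equation}
The period $T$, the number $L$, and the real, absolutely integrable pulse $h$ are known. Throughout, the amplitudes $a_\ell$ are real and nonzero, and the delays $\tau_\ell\in[0,T)$ are distinct. Without these two conventions, even $x$ itself would not determine the parameters. No minimum separation is assumed.

The signal is filtered by a kernel $g$, and $y=x*g$ drives the IF-TEM. The task is to compute the unordered set of pairs $\{(a_\ell,\tau_\ell)\}_{\ell=1}^L$ from the exact firing times.

\section{Perfect Recovery of FRI Signals from IF-TEM Measurements}
\label{sec:main}

We first recall the reduction to a linear system from \cite{rudresh,naaman}, and then give the guarantees. The one result that we quote is Vandermonde's formula: for $w_1,\dots,w_M\in\mathbb{C}$,
\begin{equation}
\det\big[w_n^{\,i-1}\big]_{n,i=1}^{M}=\prod_{1\leq m<n\leq M}(w_n-w_m).
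\label{eq:vdm}
\end{equation}

\subsection{Fourier-Series Representation}

Let $\omega_0=2\pi/T$ and $z_\ell=e^{-j\omega_0\tau_\ell}$, and let $\hat h$ be the Fourier transform of $h$. The FSCs of \eqref{eq:fri} are
\begin{equation}
\hat x[k]=\frac{\hat h(k\omega_0)}{T}\,u_k,
\qquad u_k\triangleq\sum_{\ell=1}^{L}a_\ell z_\ell^k .
\label{eq:fsc}
\end{equation}
The parameters are obtained from the numbers $u_k$ by Prony's annihilating filter method \cite{vetterli}. This step is cited in \cite{naaman}; we include its standard proof for completeness.

\begin{lemma}[Prony]
\label{lem:prony}
The pairs $\{(a_\ell,\tau_\ell)\}_{\ell=1}^L$ can be computed from any $2L$ consecutive values $u_r,\dots,u_{r+2L-1}$.
\end{lemma}

\begin{proof}
For a polynomial $q(z)=\sum_{i=0}^{L}q_iz^i$ with $q_L=1$,
\[
\sum_{i=0}^{L}q_i\,u_{k+i}=\sum_{\ell=1}^{L}a_\ell\,q(z_\ell)\,z_\ell^k,
\qquad r\leq k<r+L .
\]
The $L\times L$ matrix $[z_\ell^k]$ is invertible by \eqref{eq:vdm}. Thus the $L$ left-hand sides vanish exactly when $q(z)=\prod_\ell(z-z_\ell)$. Solving these linear equations gives $q$, whose roots give the delays. Inverting $[z_\ell^k]$ in \eqref{eq:fsc} then gives the amplitudes.
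\end{proof}

\subsection{Sampling Kernel}

Let $\mathcal{K}$ be a finite set of integers, symmetric about zero. As in \cite[Secs.~III-A and III-B]{naaman}, we require
\begin{equation}
\hat g(k\omega_0)=
\begin{cases}1,&k\in\mathcal{K},\\ 0,&k\notin\mathcal{K},\end{cases}
\qquad
\hat h(k\omega_0)\neq0\ \text{ for }k\in\mathcal{K}.
\label{eq:kernel}
\end{equation}
A sum-of-sincs kernel \cite{tur} meets the first condition. Filtering multiplies the $k$th FSC by $\hat g(k\omega_0)$, so the encoder input is the real trigonometric polynomial
\begin{equation}
y(t)=\sum_{k\in\mathcal{K}}\hat x[k]\,e^{jk\omega_0t}.
\label{eq:y}
\end{equation}
For the rest of this section, $\mathcal{K}=\{-K,\dots,K\}$.

\subsection{FRI-TEM Sampling}

Put $\gamma_0=1$ and $\gamma_k=jk\omega_0$ for $k\neq0$. Given $t_1<\dots<t_N$, define the $(N-1)\times(2K+1)$ matrix $\mathbf{A}$ by
\begin{equation}
A_{nk}=\gamma_k\int_{t_n}^{t_{n+1}}e^{jk\omega_0s}\,ds,
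\qquad -K\leq k\leq K.
\label{eq:A}
\end{equation}
Thus $A_{n0}=t_{n+1}-t_n$, and $A_{nk}=e^{jk\omega_0t_{n+1}}-e^{jk\omega_0t_n}$ for $k\neq0$. This is exactly the matrix of \cite{naaman}. When the $t_n$ are consecutive firings, substituting \eqref{eq:y} in \eqref{eq:yn} gives
\begin{equation}
\mathbf{y}=\mathbf{A}\hat{\mathbf{x}},
\label{eq:system}
\end{equation}
where $\mathbf{y}=(y_n)_{n=1}^{N-1}$ and $\hat{\mathbf{x}}=(\hat x[k]/\gamma_k)_{k=-K}^{K}$.

\subsection{Recovery Guarantees}

The first theorem contains \cite[Theorem 1]{naaman}, where the instants are taken in $[0,T)$.

\begin{theorem}
\label{thm:A}
Let $K\geq1$, $T>0$, and $t_1<\dots<t_N\leq t_1+T$. If $N\geq2K+2$, then the matrix $\mathbf{A}$ in \eqref{eq:A} is left-invertible.
\end{theorem}

\begin{proof}
The calculation is given in Appendix~\ref{app:proof}.
\end{proof}

To apply Theorem~\ref{thm:A}, it suffices that $2K+1$ successive gaps fit into one period. This leads to the recovery theorem.

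\begin{theorem}
\label{thm:main}
Let $x$ be as in \eqref{eq:fri}, with nonzero real amplitudes and distinct delays. Suppose that \eqref{eq:kernel} holds for $\mathcal{K}=\{-K,\dots,K\}$ with $K\geq L$, that $|y(t)|\leq c<b$ for all $t$, and that
\begin{equation}
\frac{b-c}{\kappa\delta}\geq\frac{2K+1}{T}.
\label{eq:rate}
\end{equation}
Then $\{(a_\ell,\tau_\ell)\}_{\ell=1}^L$ can be computed exactly from any $2K+2$ consecutive firing times.
\end{theorem}

\begin{proof}
By \eqref{eq:gap} and \eqref{eq:rate}, these firings span at most $T$. By Theorem~\ref{thm:A}, the system \eqref{eq:system} determines $\hat x[k]$, and hence $u_k$, for $|k|\leq K$. Apply Lemma~\ref{lem:prony} with $r=-L$.
\end{proof}

Theorem 2 of \cite{naaman} assumes \eqref{eq:rate} with $2K+2$ in place of $2K+1$, and is therefore a special case. Under that stronger condition, the firings in $[0,T)$ suffice: by \eqref{eq:gap}, each of the $2K+2$ equal half-open parts of $[0,T)$ contains one. Algorithm~\ref{alg:main} lists the reconstruction steps.

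\begin{algorithm}[t]
\caption{The reconstruction of \cite{rudresh,naaman}, under the hypotheses of Theorem~\ref{thm:main}.}
\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} consecutive firing times $t_1,\dots,t_{2K+2}$.
\State Form $\mathbf{y}$ by \eqref{eq:yn} and $\mathbf{A}$ by \eqref{eq:A}.
\State Solve the square system \eqref{eq:system} for the FSCs.
\State Set $u_k=T\hat x[k]/\hat h(k\omega_0)$ for $-L\leq k<L$.
\State Find the delays and amplitudes as in Lemma~\ref{lem:prony}.
\Statex \textbf{Output:} $\{(a_\ell,\tau_\ell)\}_{\ell=1}^L$.
\end{algorithmic}
\end{algorithm}

\section{Exclusion of the Zero Frequency}
\label{sec:zero}

To reduce sensitivity to noise, \cite{naaman} also considers the set $\mathcal{K}=\{\pm1,\dots,\pm K\}$. The corresponding noiseless guarantees follow from Theorem~\ref{thm:A} as well. In \eqref{eq:system}, $\mathbf{A}$ is now replaced by the matrix $\mathbf{B}$ obtained by deleting its column $k=0$.

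\begin{theorem}
\label{thm:B}
Under the hypotheses of Theorem~\ref{thm:A}, $\mathbf{B}$ is left-invertible.
\end{theorem}

\begin{proof}
Its columns are among the linearly independent columns of $\mathbf{A}$.
\end{proof}

The value $u_0$ is no longer measured. One can either work with positive indices only or, for positive amplitudes, restore $u_0$ by the classical eigenvalue argument of Carath\'eodory and Pisarenko \cite{pisarenko}.

\begin{theorem}
\label{thm:zero}
Let $x$ be as in \eqref{eq:fri}, with nonzero real amplitudes and distinct delays. Suppose that \eqref{eq:kernel} holds for $\mathcal{K}=\{\pm1,\dots,\pm K\}$, that $|y(t)|\leq c<b$ for all $t$, and that \eqref{eq:rate} holds. Then $\{(a_\ell,\tau_\ell)\}_{\ell=1}^L$ can be computed exactly from any $2K+2$ consecutive firing times in either of the following cases:
\begin{enumerate}
\item $K\geq2L$;
\item $K\geq L$, and the amplitudes are known to be positive.
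\end{enumerate}
\end{theorem}

\begin{proof}
The firings span at most $T$, so Theorem~\ref{thm:B} gives $u_k$ for $1\leq|k|\leq K$. In the first case, apply Lemma~\ref{lem:prony} with $r=1$. In the second, let $\mathbf{v}_\ell=(1,z_\ell,\dots,z_\ell^L)^\top$ and
\[
\mathbf{R}=[u_{m-n}]_{m,n=0}^{L}=\sum_{\ell=1}^{L}a_\ell\,\mathbf{v}_\ell\mathbf{v}_\ell^{*}.
\]
This matrix is positive semidefinite, of order $L+1$ and rank at most $L$. Its least eigenvalue is therefore zero. The matrix $\mathbf{R}-u_0\mathbf{I}$ has zero diagonal, so all its entries are known, and its least eigenvalue is $-u_0$. This gives $u_0$, and Lemma~\ref{lem:prony} applies with $r=-L$.
\end{proof}

Theorem 4 of \cite{naaman} allows $K\geq L$ for delays on a grid. For the positive amplitudes specified in the signal model of that paper, the second case gives this conclusion with or without a grid. For signed amplitudes, a grid alone is not enough. Indeed, the parameter sets
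\[
\big\{\big(1,\tfrac{(2\ell-2)T}{2L}\big)\big\}_{\ell=1}^L
\quad\text{and}\quad
\big\{\big(-1,\tfrac{(2\ell-1)T}{2L}\big)\big\}_{\ell=1}^L
\]
both have $u_{\pm L}=L$ and $u_k=0$ for all other $k$ with $0<|k|<2L$. They produce the same encoder input whenever $K<2L$.

\section{Conclusions}
\label{sec:concl}

Up to column scaling, each row of the FRI-TEM matrix is the integral of a row of a trigonometric Vandermonde matrix. The firing intervals are ordered within one period, so the Vandermonde determinant has constant phase on the domain of integration and cannot integrate to zero. Together with Prony's method, this proves the noiseless recovery theorem of \cite{naaman}. We make no claim about robustness to noise.

\appendices

\section{Proof of Theorem~\ref{thm:A}}
\label{app:proof}

\begin{proof}
Additional rows cannot lower the rank, so we may take $N=2K+2$. Then $\mathbf{A}$ is square, of order $M=2K+1$.

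For real $s_1,\dots,s_M$, put $w_n=e^{j\omega_0s_n}$. With rows indexed by $n=1,\dots,M$ and columns by $k=-K,\dots,K$, formula \eqref{eq:vdm} gives
\begin{align}
\det\big[e^{jk\omega_0s_n}\big]
&=\prod_{n}w_n^{-K}\prod_{m<n}(w_n-w_m)\notag\\
&=\prod_{m<n}2j\sin\frac{\pi(s_n-s_m)}{T}.
\label{eq:sine}
\end{align}
For the second equality, take the factor $e^{j\omega_0(s_n+s_m)/2}$ out of $w_n-w_m$. Each index lies in $2K$ pairs, so these factors multiply to $\prod_n w_n^{K}$.

A determinant is linear in each row, and row $n$ in \eqref{eq:sine} depends only on $s_n$. Integrating each $s_n$ over $(t_n,t_{n+1})$ and multiplying column $k$ by $\gamma_k$, we obtain
\begin{equation}
\det\mathbf{A}
=C\int_{Q}\ \prod_{m<n}\sin\frac{\pi(s_n-s_m)}{T}\;ds_1\cdots ds_M,
\label{eq:det}
\end{equation}
where $Q=\prod_{n=1}^{M}(t_n,t_{n+1})$ and $C=(2j)^{KM}\prod_k\gamma_k\neq0$.

On $Q$ we have $0<s_n-s_m<T$ for $m<n$, so every sine is positive. Hence $\det\mathbf{A}\neq0$.
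\end{proof}

\section{Comparison with Earlier Arguments}
\label{app:compare}

Nothing in this appendix is used in the proofs above.

The proof in \cite{naaman} writes $\mathbf{A}=\mathbf{DV}$, with $\mathbf{D}$ a difference matrix, and identifies the null space of $\mathbf{D}$. It restricts to conjugate-symmetric null vectors and rewrites the resulting equations as intersections of a real trigonometric polynomial with a line. It then counts zeros if the line is horizontal, and extrema if it is not. Identity \eqref{eq:det} replaces all of these steps.

The count of extrema also needs a correction. It places an extremum of the polynomial between any two successive intersections. However, $\sin t$ meets the line $3t/\pi$ at $0$ and $\pm\pi/6$, and is strictly increasing on $[-\pi/6,\pi/6]$. Applying Rolle's theorem to the difference of the two functions repairs this step.

The shortest form of the repaired argument that we know adapts the mean value proof for algebraic polynomials in \cite[Proposition 3.1]{segments}. A null vector of $\mathbf{A}$ defines a trigonometric polynomial of degree at most $K$ with zero integral on $2K+1$ intervals. One separates its real and imaginary parts, finds a zero of each part in every interval, and concludes from the number of zeros that both parts vanish. This last step is equivalent to the nonvanishing of \eqref{eq:sine} at distinct points of a period. Appendix~\ref{app:proof} integrates \eqref{eq:sine} directly, without the null vector, the passage to real functions, or the mean value theorem. The saving over this adaptation is modest compared with the saving over \cite{naaman}, but the calculation also gives a formula for the determinant.

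\end{document}
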